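# When a Root Is Not Enough: Nonlinear State Scaling and Consensus with Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thunberg and Hu used a Lyapunov function of the individual states to prove consensus for nonconvex multi-agent systems under uniformly strongly connected switching. Convex systems need only a uniformly rooted (quasi-strongly connected) topology. We ask whether a root is also enough for the nonconvex ones. Consider a smooth pairwise coupling of their type in $\mathbb R^m$, $m\ge2$. Suppose that, along one compact level surface of the Lyapunov function, its linearization is attracting and the normal gain differs from all tangential gains. We show that a root is then not enough for large networks. We study in detail the law in which the states are radially scaled before they are subtracted, for $C^2$ scale functions with positive derivative. A root gives exponential consensus for at most three agents, and for any number of agents whose initial convex hull misses the origin. Yet for every nonlinear scale function and every $m\ge2$, five agents have a periodic non-consensus solution under some periodic rooted topology. With a number of agents depending only on $m$, consensus can fail on an open set of initial states. Thus a root suffices for all networks exactly when the scaling is linear or $m=1$.

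## 1 Introduction

A basic question about a consensus protocol is how little communication it needs. For linear protocols with switching topologies the answer is well understood: it suffices that the union of the graphs over each time window of a fixed length has a root [3,7]. The same holds for nonlinear protocols in which every agent moves into the convex hull of itself and its neighbors [5,8].

Thunberg and Hu [15], see also [16], replaced convexity by two Lyapunov conditions. One uses a function of pairs of states and still needs only a root. The other uses a function $V$ of a single state. It covers further systems, but requires uniform strong connectivity. Their example of nonlinear scaling shows the difference clearly. If $h$ rescales the length of a vector, the coupling $h(x_j-x_i)$ is convex and needs only a root. For the coupling $h(x_j)-h(x_i)$, consensus is obtained under strong connectivity. We ask whether this stronger requirement comes from the proof or from the system.

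For scalar states and fixed directed graphs, the latter coupling is treated in [6,17]. Non-consensus motions are known on circles and spheres [11,13], where the state space itself is an obstacle. It is also known that a rotation in the coupling can destabilize linear consensus [10]. Neither mechanism is present in the scaled law: its state space is a ball, and its linearized coupling is symmetric and positive definite.

We show that the requirement nevertheless comes from the system. Our first theorem concerns smooth pairwise couplings in dimension at least two whose linearization is attracting along a compact level surface of $V$. If the gain across that surface differs from the gains along it, then a sufficiently large network with one leader can sustain a periodic motion away from consensus. The reason is that three followers, by taking turns following one another, can filter out the part of their velocity that lowers $V$. They can then carry the leader's value of $V$ to any point of the surface and restore what the other followers have lost.

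The other two theorems concern the scaled law. Under a root, it converges exponentially near consensus, for at most three agents, and whenever the initial convex hull misses the origin. Under strong connectivity it is exponentially stable, which strengthens the quasi-uniform attractivity obtained in [15]. However, in dimension at least two, every nonlinear scale function admits a rooted counterexample with five agents, however weak the nonlinearity. With more agents the failure occurs on an open set.

The positive results allow measurable weights and need no dwell time. The counterexamples use periodic signals with unit weights and one active edge at a time, so they satisfy both dwell-time bounds of [15].

## 2 Preliminaries

### 2.1 Dynamics

We consider $n\ge2$ agents in an open set $U\subset\mathbb R^m$, with
$$\dot x_i=\sum_{j\ne i}a_{ij}(t)F(x_i,x_j).\tag{1}$$
The coupling $F:U\times U\to\mathbb R^m$ has a locally Lipschitz derivative, and $F(p,p)=0$. Let
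$$D(x)=\max_{i,j}|x_i-x_j|,\qquad \mathcal A=\{x:D(x)=0\}.$$
The closed Euclidean ball of radius $R$ about the origin is $\bar B_R$.

A *scale function* is a $C^2$ function $g$ on $[0,\eta)$ with $g(0)=0$ and $g'>0$. Put $c(r)=g(r)/r$, $c(0)=g'(0)$ and $h(p)=c(|p|)p$. The scaled law of [15] is
$$\dot x_i=\sum_{j\ne i}a_{ij}(t)\big(h(x_j)-h(x_i)\big).\tag{2}$$
We study it on $\bar B_R^n$ for a fixed $R\in(0,\eta)$. This set is invariant, because $\max_i|x_i|$ is nonincreasing.

The matrix $Dh(p)$ is symmetric and locally Lipschitz in $p$. Its eigenvalues are $g'(|p|)$ along $p$ and $c(|p|)$ on $p^\perp$. On $\bar B_R$ they lie in an interval $[\mu,\nu]$ with $\mu>0$. If $0\le a_{ij}\le\bar a$ and $\ell=n\bar a\nu$, then almost everywhere
$$|\dot x_i|\le \ell D(x),\qquad \Big|\frac{d}{dt}D(x)\Big|\le2\ell D(x).\tag{3}$$

### 2.2 Connectivity

**Definition 1.** Fix $T,\delta,\bar a>0$. For measurable weights $a_{ij}:[0,\infty)\to[0,\bar a]$, let $\mathcal G_t$ have an edge from $j$ to $i$ whenever $\int_t^{t+T}a_{ij}\ge\delta$. The class $\mathcal W$ consists of the weights for which every $\mathcal G_t$ has a *root*, that is, a node with directed paths to all others. The class $\mathcal W_s$ consists of those for which every $\mathcal G_t$ is strongly connected. Weights are *uniformly rooted* if they belong to $\mathcal W$ for some $T,\delta,\bar a$.

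**Definition 2.** Agent $i$ *follows* agent $j$ during a time interval if $a_{ij}=1$ and all other weights vanish there. A *word* is a finite sequence of such phases in which agent 1 follows nobody. Agent 1 is the *leader*, and the others are *followers*. A *leader signal* is the periodic repetition of a word in which every follower follows every other agent for a positive time.

Over one period, a leader signal uses every edge except those entering the leader. In particular it is uniformly rooted.

### 2.3 Normal and tangential gains

The following is the single-state condition of [15], written for pairwise couplings and a $C^2$ function.

**Assumption 3.** There are $V\in C^2(U)$ and $\alpha\in\mathbb R$ such that $\mathcal B=\{V\le\alpha\}$ is compact, has more than one point, and
$$\nabla V(p)^TF(p,y)<0\quad\text{for all distinct }p,y\in\mathcal B\text{ with }V(y)\le V(p).$$

Words then leave $\mathcal B^n$ invariant, and $\nabla V\ne0$ on $\{V=\alpha\}$. Let
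$$M(p)=\partial_yF(p,y)\big|_{y=p}.$$
Take $p\in\mathcal B$ with $\nabla V(p)\ne0$. On $\{V\le V(p)\}$, the function $y\mapsto\nabla V(p)^TF(p,y)$ is maximal at $p$. By the Lagrange multiplier rule,
$$M(p)^T\nabla V(p)=\lambda(p)\nabla V(p)$$
for a real number $\lambda(p)$, the *normal gain*. Hence $M(p)$ preserves $\mathcal T_p=\nabla V(p)^\perp$. Its eigenvalues on $\mathcal T_p$ are the *tangential gains*.

**Definition 4.** A point $p\in\mathcal B$ is *split* if $\nabla V(p)\ne0$, all eigenvalues of $M(p)$ have positive real part, and $\lambda(p)$ is not a tangential gain. At such a point, $\Pi(p)$ denotes the projection onto $\mathcal T_p$ along the eigenline of $M(p)$ for $\lambda(p)$.

The set $\Omega$ of split points is open in $\mathcal B$, and $\Pi$ is continuous on it.

The system (2) satisfies Assumption 3 with $V(p)=|p|^2$ and $\mathcal B=\bar B_R$. For $m\ge2$, a point $p\ne0$ is split exactly when $g'(|p|)\ne c(|p|)$, and then $\Pi(p)=I-pp^T/|p|^2$. Since $g'-c=rc'$, split points exist unless $g$ is linear on $[0,R]$.

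## 3 Main results

**Theorem 5.** Let $m\ge2$ and let Assumption 3 hold. Suppose that $\{V=\alpha\}$ has a connected component $\Sigma$ consisting of split points. Then for every sufficiently large $n$ there is a leader signal for which (1) has a periodic solution in $\mathcal B^n\setminus\mathcal A$.

**Theorem 6.** Consider (2), and fix $n$ and the class $\mathcal W$. There is $d_0>0$ with the following property. Let $K\subset\bar B_R^n$ be compact, and suppose that one of these conditions holds:

1. $m=1$, or $g$ is linear on $[0,R]$;
2. $D\le d_0$ on $K$;
3. $0\notin\operatorname{conv}\{x_1,\dots,x_n\}$ for every $x\in K$;
4. $n\le3$.

Then there are $C,\kappa>0$ such that
$$D(x(t))\le Ce^{-\kappa t}D(x(0)),\qquad t\ge0,\tag{4}$$
for all $x(0)\in K$ and all weights in $\mathcal W$. For weights in $\mathcal W_s$, such an estimate holds on all of $\bar B_R^n$. In each case the agents converge to a common point.

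**Theorem 7.** Let $m\ge2$, and suppose that the scale function $g$ is not linear on $[0,R]$.

1. For every $n\ge5$ there is a leader signal for which (2) has a periodic solution in $\bar B_R^n\setminus\mathcal A$. The same holds for $n=4$ if $g'(r)>g(r)/r$ for some $r\in(0,R)$.
2. There is a number $n_1(m)$, independent of $g$ and $R$, such that for every $n\ge n_1(m)$ some leader signal gives $\inf_{t\ge0}D(x(t))>0$ on a nonempty open set of initial states in $\bar B_R^n$.

**Remark 8.** For $m\ge2$ and nonlinear $g$, the smallest number of agents for which a root can fail is therefore four or five. It is four if $g(r)/r$ increases somewhere. We have not determined which value occurs when $g(r)/r$ is nonincreasing. The signals depend on $g$, and we give no bound on their periods.

**Remark 9.** Necessarily $n_1(m)>m$. If $n\le m$, almost every initial state consists of linearly independent vectors, so Theorem 6(3) applies.

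Theorems 6 and 7 give the following characterization.

**Corollary 10.** Fix $n\ge5$. The system (2) reaches consensus from every state in $\bar B_R^n$ under all uniformly rooted weights if and only if $m=1$ or $g$ is linear on $[0,R]$.

## 4 Examples and interpretations

### 4.1 The order of scaling and subtraction

For $F(p,y)=h(y-p)$ we have $M(p)=g'(0)I$. When $m\ge2$ no point is split, in agreement with the convex theory.

For the opposite order, take $g(r)=r+\epsilon r^3$ with any $\epsilon>0$, and $m\ge2$. Three agents always agree under a root, and four need not. For the saturation $g(r)=\tanh r$, five need not.

These systems also separate the two criteria of [15]. The criterion for pairs of states implies consensus under a root, so it cannot hold on $\bar B_R^n$ for the systems in Theorem 7.

### 4.2 Fixed topologies

Switching is essential in Theorem 7. Suppose that the weights in (2) are constant and the graph has a root. The roots form a strongly connected subnetwork with no incoming edges, so they converge exponentially to a point $p$ by Theorem 6.

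The Laplacian block $L_f$ of the remaining agents is a nonsingular M-matrix. Hence $WL_f+L_f^TW$ is positive definite for some positive diagonal $W=\operatorname{diag}(w_i)$ [2]. Write $h=\nabla\psi$, where $\psi$ is strongly convex on $\bar B_R$, and sum over the remaining agents:
$$H=\sum_iw_i\big(\psi(x_i)-\psi(p)-h(p)^T(x_i-p)\big).$$
Then $\dot H\le-\kappa H+O(e^{-\kappa t})$ for some $\kappa>0$, and all agents converge to $p$.

### 4.3 Attitude synchronization

In axis-angle coordinates, the control laws of [14,15] that use absolute rotations have
$$F(p,y)=L_p\big(h(y)-h(p)\big),$$
where $L_p$ is the kinematic Jacobian and $p^TL_p=p^T$. Assumption 3 holds with $V=|p|^2$ on every ball of radius $R<\min(\pi,\eta)$. On its boundary the normal gain is $g'(R)$, and the tangential gains are
$$c(R)\,\frac R2\Big(\cot\frac R2\pm\mathrm i\Big).$$
All boundary points are split. By Theorem 5, a root does not suffice for large networks under any of these laws, however small the ball. Here the gains are not real, so the linear effect of [10] is also relevant. Theorem 5 does not depend on that effect.

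## 5 Proofs

We begin with three lemmas that treat the switching signal as a control. Enlarging the available motions by limits, and then closing an orbit with a rank condition, are standard ideas in geometric control [4]. Assumption 3 is in force.

Write $x\leadsto y$ if words can steer $x$ arbitrarily close to $y$. The set $\{y:x\leadsto y\}$ is closed, and the relation is transitive by continuous dependence on initial states.

A follower $i$ *copies* agent $j$ when $x_i$ is replaced by $x_j$. Each $p\in\Omega$ is an equilibrium of $\dot y=F(y,p)$ with stable linearization $-M(p)$. Copying is therefore an instance of $\leadsto$ if $x_j$ lies in a compact subset of $\Omega$ and $|x_i-x_j|$ is below a constant depending on that subset. For (2) no restriction is needed. Indeed, $Dh\ge\mu I$, so following for time $t$ reduces the distance at least by the factor $e^{-\mu t}$.

A *team* consists of three followers: a *carrier* and two *helpers*.

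**Lemma 11.** Let $\Omega'\subset\Omega$ be compact, $\tau>0$ and $E(p)=e^{-\tau M(p)}$. Let $q$ be a real polynomial that is positive on $[0,1]$, and let $b_j\ge0$ for the agents $j$ outside a team. For small $\varepsilon>0$ there is a finite sequence of phases and copies, independent of the state, that moves only the team and takes it from a common position $p\in\Omega'$ to the common position
$$p+\varepsilon\,q(E(p))\sum_jb_jF(p,x_j)+O(\varepsilon^2).\tag{5}$$
The team stays within $O(\varepsilon)$ of $p$, and the estimates are uniform in $p\in\Omega'$ and $x_j\in\mathcal B$. For $q(s)=s^k$ the same holds with only one helper.

*Proof.* By a theorem of Bernstein [9], a polynomial positive on $[0,1]$ is a nonnegative linear combination of polynomials $s^k(1-s)^l$. Successive displacements add, up to $O(\varepsilon^2)$. It therefore suffices to treat $q(s)=s^k(1-s)^l$ and a single $j$ with $b_j=1$, on a slightly larger compact subset of $\Omega$.

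For $y,y'$ within $O(\varepsilon)$ of $p$,
$$F(y,y')=M(p)(y'-y)+O(\varepsilon^2).$$
So following a teammate for time $\tau$ multiplies the offset from that teammate by $E=E(p)$, up to $O(\varepsilon^2)$. All offsets below are from $p$ and are given up to this error.

The first helper follows $j$ for time $\varepsilon$, and then follows the carrier for time $k\tau$. Its offset is now $\varepsilon E^kF(p,x_j)$.

Next, repeat the following $l$ times. The second helper copies the carrier and follows the first helper for time $\tau$, after which the first helper copies the second. Each repetition multiplies the first helper's offset by $I-E$.

Finally, the rest of the team copies the first helper. If $l=0$, the second helper is not needed. ∎

**Lemma 12.** Let $p(t)$, $0\le t\le t_1$, be an integral curve in $\Omega$ of a $C^1$ vector field $Y$. Fix the agents $j$ outside a team at points $x_j\in\mathcal B$. Suppose that, for all $y\in\mathcal B$ near the curve, $Y(y)$ is a nonnegative combination of the vectors $\Pi(y)F(y,x_j)$. Then the team can be moved from $p(0)$ to $p(t_1)$ in the sense of $\leadsto$. For (2), one helper suffices if $g'>c$ along the curve.

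*Proof.* Let $\mathcal R\subset\mathcal B$ be the closed set of common positions to which the team can be moved from $p(0)$, with the other agents unchanged. Take $y\in\mathcal R$ near the curve. The contingent cone of $\mathcal R$ at $y$ consists of the limits of $(y_k-y)/\varepsilon_k$ with $y_k\in\mathcal R$ and $\varepsilon_k\downarrow0$. It is closed, and by Lemma 11 it contains every vector $q(E(y))\sum_jb_jF(y,x_j)$.

Choose $\tau$ so small that distinct eigenvalues of $M(y)$ give distinct eigenvalues of $E(y)$. Then $s_0=e^{-\tau\lambda(y)}$ is a simple eigenvalue of $E(y)$. Write the characteristic polynomial as $(s-s_0)\chi(s)$ and put $Q=1-\chi/\chi(s_0)$. Then $Q(E(y))=\Pi(y)$.

For $\epsilon>0$, the polynomial $q=Q^2+\epsilon$ is positive, and $q(E(y))=\Pi(y)+\epsilon I$. Letting $\epsilon\to0$ shows that the contingent cone contains $Y(y)$. For (2) with $g'>c$, take instead $\tau=1$ and use
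$$e^{kc(|y|)}E(y)^k\longrightarrow\Pi(y)\qquad(k\to\infty),$$
which needs one helper.

Nagumo's theorem [1] states that if a continuous vector field lies in the contingent cone of a locally compact set at every point of that set, then from each such point some solution remains in the set for a positive time. We apply it to the part of $\mathcal R$ near the curve. Solutions of $\dot y=Y(y)$ are unique and $\mathcal R$ is closed, so the whole curve lies in $\mathcal R$. ∎

**Lemma 13.** Let $x^*\in\mathcal B^n\setminus\mathcal A$. Suppose that

1. for each follower $i$, the vectors $F(x_i^*,x_j^*)$, $j\ne i$, span $\mathbb R^m$;
2. $x\leadsto x^*$ for all $x\in\mathcal B^n$ near $x^*$ with $x_1=x_1^*$.

Then some leader signal has a periodic solution in $\mathcal B^n\setminus\mathcal A$.

*Proof.* Let $\Psi(x,\theta)$ be the state reached from $x$ when, in a fixed order, each follower $i$ follows each $j\ne i$ for time $\theta_{ij}$. This map is $C^1$. By the first condition, $\partial_\theta\Psi(x^*,0)$ maps onto the followers' state space. The same then holds at $(x^*,\theta^*)$ for a small $\theta^*$ with positive entries. We take $\theta^*$ small enough that $w=\Psi(x^*,\theta^*)$ lies outside $\mathcal A$ and satisfies $w\leadsto x^*$.

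By the implicit function theorem, every $x'$ near $x^*$ with $x_1'=x_1^*$ satisfies $\Psi(x',\theta)=w$ for some $\theta$ with positive entries. Some word takes $w$ to such an $x'$. The two words together return $w$ to itself, and their repetition is a leader signal. The resulting periodic solution misses $\mathcal A$, since $\mathcal A$ consists of equilibria. ∎

*Proof of Theorem 5.* Let $p\in\Sigma$, and let $z(s)$ be a curve in $\Sigma$ with $z(0)=p$ and $z'(0)=v\in\mathcal T_p$. Then
$$\Pi(p)F(p,z(s))=sM(p)v+o(s).$$
The matrix $M(p)$ maps $\mathcal T_p$ onto itself. Letting $v$ run through a basis and its negatives, we obtain finitely many $z\in\Sigma$ for which the vectors $\Pi(p)F(p,z)$ positively span $\mathcal T_p$.

Positive spanning persists under small changes of $p$ and of the points $z$. By compactness, there are $z_1,\dots,z_N\in\Sigma$ and $\rho>0$ such that
$$\Pi(p)F(p,x_1),\dots,\Pi(p)F(p,x_N)\ \text{ positively span }\mathcal T_p\tag{6}$$
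whenever $p\in\mathcal B$, $\operatorname{dist}(p,\Sigma)\le\rho$ and $|x_k-z_k|\le\rho$ for $k\le N$.

Let $n\ge N+3$. Put $x_k^*=z_k$ for $k\le N$ and $x_k^*=z_1$ for $k>N$. Since $m\ge2$, (6) implies that the $z_k$ are not all equal. We verify the two conditions of Lemma 13.

For $p\in\Sigma$, (6) gives $b_k>0$ such that $v=\sum_kb_kF(p,z_k)$ satisfies $\Pi(p)v=0$. Assumption 3 gives $\nabla V(p)^Tv<0$. The span of the vectors $F(p,z_k)$ thus contains $\ker\Pi(p)$ and projects onto $\mathcal T_p$. It is therefore $\mathbb R^m$.

For the second condition, consider the fields
$$Y_v=|\nabla V|^2v-(\nabla V^Tv)\nabla V,\qquad v\in\mathbb R^m.$$
They are tangent to the level sets of $V$ and span each $\mathcal T_p$. Their orbits in $\Sigma$ are open and $\Sigma$ is connected, so any two points of $\Sigma$ are joined by finitely many of their integral arcs. By (6) and Lemma 12, the team $N+1,N+2,N+3$ can be moved between any two points of $\Sigma$.

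Now start near $x^*$ with $x_1=z_1$. All agents $k>N$ copy the leader. For $k=2,\dots,N$, the team moves to $z_k$, and agent $k$, which is close to $z_k$, copies the carrier. Property (6) holds during each journey. Finally the team returns to $z_1$. The state is then $x^*$. ∎

We turn to Theorem 6. The first of the next two lemmas is a version of the classical linear result [7]. Its proof is included to cover measurable weights and changing roots.

**Lemma 14.** Let $a\in\mathcal W$, and let $b_{ij}$ be measurable with $\beta^{-1}a_{ij}\le b_{ij}\le\beta a_{ij}$. Then the solutions of $\dot z_i=\sum_jb_{ij}(t)(z_j-z_i)$ satisfy (4), with constants depending only on $n$, $\beta$ and $\mathcal W$.

*Proof.* The transition matrix over $[t,t+T]$ is stochastic. Its diagonal entries, and its entries corresponding to edges of $\mathcal G_t$, are at least $\gamma=\min(1,\delta/\beta)e^{-n\bar a\beta T}$.

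Start with two singletons $\{i\}$ and $\{k\}$. Go backwards through $n-1$ consecutive windows, each time adding to both sets their in-neighbors. While the sets are disjoint, one of them misses a root and therefore grows. So they meet. Rows $i$ and $k$ of the transition matrix over these windows thus have entries at least $\gamma^{n-1}$ in a common column. Hence $D$ contracts by the factor $1-\gamma^{n-1}$ over each such interval. ∎

**Lemma 15.** Consider a solution of (2) with weights in $\mathcal W$ and $\max_i|x_i(t)|\equiv R_1>0$. There is a nonempty set $S$ of agents such that, for all large $t$, its members rest at a common point of norm $R_1$ and no edge of $\mathcal G_t$ enters $S$ from outside.

*Proof.* Put $w_i=R_1^2-|x_i|^2$. Since
$$x_i^T\big(h(x_j)-h(x_i)\big)\le|x_i|\big(g(R_1)-g(|x_i|)\big)\le\nu w_i,$$
we have $\dot w_i\ge-2\ell w_i$. The nonempty set $\{i:w_i(t)=0\}$ can therefore only shrink. Let $S$ be its eventual value.

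For $i\in S$ and almost every large $t$,
$$\sum_ja_{ij}\,x_i^T\big(h(x_j)-h(x_i)\big)=0.$$
Each term is nonpositive, so $a_{ij}>0$ forces $x_j=x_i$, and hence $j\in S$. Thus the agents of $S$ rest, and no edge enters $S$. A path from a root to an agent of $S$ lies in $S$ and joins agents with equal positions. All these positions are therefore the same. ∎

*Proof of Theorem 6.* Convergence to a point follows from (3) and (4), so we prove (4). Along a solution, put $c_i=c(|x_i(t)|)$. Then
$$\dot x_i=\sum_ja_{ij}(c_jx_j-c_ix_i)\tag{7}$$
is a linear system with nonnegative off-diagonal coefficients. Each $x_i(t)$ is thus a nonnegative combination of the initial states. A similar representation is used for a discrete-time algorithm in [12].

*Condition 1.* If the agents start on a line through the origin, they stay on it, and $h(x_j)-h(x_i)$ equals $x_j-x_i$ times a scalar in $[\mu,\nu]$. Lemma 14 applies to all such solutions, in any dimension. It also applies if $g$ is linear.

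*Condition 2.* Let $d=D(x(0))$ and $p=x_1(0)$. On any fixed interval $[0,T_1]$, (3) keeps all agents within $O(d)$ of $p$. Therefore
$$h(x_j)-h(x_i)=Dh(p)(x_j-x_i)+O(d^2).$$
In an orthonormal eigenbasis of $Dh(p)$, the linear part decouples into systems covered by Lemma 14. Choose $T_1$, independently of $p$ and the weights, so that the linear solution has diameter at most $d/4$ at time $T_1$. Gronwall's inequality gives $D(x(T_1))\le d/4+O(d^2)$. This is at most $d/2$ when $d\le d_0$, for a suitable $d_0>0$. Iteration proves (4).

*A reduction.* Call a solution *persistent* if $D(x(t))\ge d_0$ for all $t\ge0$. Every sequence of solutions has a subsequence along which the weights converge weak* and the states converge locally uniformly. The limit is again a solution. Its weights remain in $\mathcal W$, or in $\mathcal W_s$, because for each $t$ there are only finitely many possible graphs $\mathcal G_t$.

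Consequently, if no persistent solution starts in $K$, all solutions from $K$ reach $\{D<d_0\}$ within a common time. Then (3) and the local estimate give (4). It remains to exclude persistent solutions.

A limit of shifts $x(t_k+\cdot)$, $t_k\to\infty$, of a persistent solution is persistent and has constant positive maximal norm. Lemma 15 applies to it. For weights in $\mathcal W_s$, the set $S$ must contain every agent, which is impossible. This proves the assertion about $\mathcal W_s$.

*Condition 3.* Suppose that a persistent solution has $0\notin\operatorname{conv}\{x_i(0)\}$. Choose $e$ with $e^Tx_i(0)\ge R$ for all $i$. By (7),
$$s_i:=e^Tx_i\ge|x_i|$$
at all times. Pass to a limit of shifts, which retains this inequality, and take $S$ from Lemma 15. For large $t$, the roots of $\mathcal G_t$ lie in $S$, where $s_i\ge R_1$.

We have $\dot s_i\ge\mu\sum_ja_{ij}s_j-\ell s_i$. With $\gamma=\min(1,\mu\delta)e^{-\ell T}$, it follows that $s_i(t+T)\ge\gamma s_j(t)$ whenever $j=i$ or $\mathcal G_t$ has an edge from $j$ to $i$. Every proper set of agents containing $S$ has an outgoing edge in each late window. Propagating the bound from $S$ through $n$ windows gives $s_i(t)\ge\gamma^nR_1$ for all $i$ and all large $t$.

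The vectors $\xi_i=x_i/s_i$ satisfy
$$\dot\xi_i=\sum_ja_{ij}\frac{c_js_j}{s_i}(\xi_j-\xi_i).$$
The factors $c_js_j/s_i$ are bounded above and away from zero. By Lemma 14, all $\xi_i$ converge to the constant value that they have on $S$. A further limit of shifts is thus a persistent solution on a line through the origin. We have already shown that no such solution exists.

*Condition 4.* By the preceding case, a persistent solution has $0\in\operatorname{conv}\{x_i(t)\}$ for all $t$. For $n=2$ it then lies on a line through the origin, which is impossible.

For $n=3$ it lies in a fixed plane through the origin. In that plane put $A_{ij}=\det(x_i,x_j)$ and $d_i=\sum_ja_{ij}$. We have
$$A_{23}x_1+A_{31}x_2+A_{12}x_3=0.$$
Unless all three coefficients vanish, this is the only linear dependence up to scale. Since the origin lies in the convex hull, no two coefficients have opposite signs. From (7),
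$$\dot A_{12}=-(d_1c_1+d_2c_2)A_{12}-a_{13}c_3A_{23}-a_{23}c_3A_{31},$$
and hence
$$\frac{d}{dt}A_{12}^2\le-2\mu(d_1+d_2)A_{12}^2.$$
In a rooted graph, at least one of any two nodes has an incoming edge. So $\int_t^{t+T}(d_1+d_2)\ge\delta$, and $A_{12}\to0$. The same holds for $A_{23}$ and $A_{31}$. A limit of shifts is again a persistent solution on a line through the origin, a contradiction. ∎

*Proof of Theorem 7(1).* Planes through the origin are invariant, so we may take $m=2$. Choose an open interval $J\subset(0,R)$ on which $g'\ne c$. For $n=4$, choose it so that $g'>c$. Fix $r_*\in J$ and $\vartheta\in(0,\pi/2)$ with
$$g(R)\cos\vartheta>g(r_*).\tag{8}$$
In polar coordinates, let
$$x_1^*=(R,0),\qquad x_2^*=(r_*,\vartheta),\qquad x_3^*=(r_*,\pi+\vartheta/2),$$
and put the remaining agents at $x_1^*$. All three angular gaps are less than $\pi$. Thus $h(x_1^*),h(x_2^*),h(x_3^*)$ are not collinear, which gives the first condition of Lemma 13.

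Agents 4 and 5 serve as helpers, or agent 4 alone when $n=4$. They can join any carrier by copying it. At $p=(r,\theta)$ with $r\in J$,
$$\Pi(p)F(p,x_j)=g(|x_j|)\sin(\theta_j-\theta)\,e_\theta,$$
where $\theta_j$ is the angle of $x_j$ and $e_\theta$ is the unit angular vector. By Lemma 12, a carrier with radius in $J$ can be *turned*, at constant radius, along the shorter arc toward the direction of any of the agents 1, 2, 3 that is not opposite to it.

Start near $x^*$, with $x_1=x_1^*$, and proceed as follows.

1. Following agent 1 increases the radius of agent 2, by (8). Following agent 3 decreases it. Both rates are bounded away from zero near $x^*$. Use one of these phases to set that radius to $r_*$, changing the angle only slightly.
2. Turn agent 2 toward agent 3 until its angle is $\pi-\vartheta/2$. Then turn agent 3 toward agent 1 until its angle is $2\pi-\vartheta$.
3. The first three agents are now close to the mirror image of their positions in $x^*$, with agents 2 and 3 exchanged. Set the radius of agent 3 to $r_*$ as in step 1.
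4. Turn agent 3 toward agent 2 until its angle is $\pi+\vartheta/2$. Then turn agent 2 toward agent 1 until its angle is $\vartheta$. Let the remaining agents copy the leader.

During every turn, the angle between the carrier and its target stays strictly between $0$ and $\pi$. The final state is $x^*$, so Lemma 13 applies. ∎

The word just constructed depends on the initial state. For Theorem 7(2), one word must correct all small errors at once. We first construct such a correction for unit vectors.

Let $u^*=(u_1^*,\dots,u_N^*)$ list the vectors $\pm e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$, with $u_1^*=e_1$. Let $\mathcal O$ be its orbit under simultaneous orthogonal transformations. Define *expressions* in $u\in(\mathbb S^{m-1})^N$ recursively:

- each $u_k$ is an expression;
- a *sum* is a nonnegative linear combination of expressions;
- if $\sigma$ is a sum with $\sigma(u^*)\ne0$, then $[\sigma]=\sigma/|\sigma|$ is an expression.

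Expressions are smooth near $\mathcal O$ and commute with orthogonal transformations.

**Lemma 16.** For $m\ge2$ there is a tuple $\Phi=(\Phi_1,\dots,\Phi_N)$ of expressions with $\Phi_1=u_1$ and
$$\operatorname{dist}(\Phi(u),\mathcal O)=O\big(\operatorname{dist}(u,\mathcal O)^2\big).$$

*Proof.* Let $\mathcal X$ and $\mathcal X_0$ be the tangent spaces at $u^*$ of $(\mathbb S^{m-1})^N$ and $\mathcal O$. Let $\mathcal L$ be the set of derivatives at $u^*$ of sums that vanish at $u^*$. It is a convex cone of linear maps $\mathcal X\to\mathbb R^m$. We claim that it contains every linear map vanishing on $\mathcal X_0$.

Let $\sigma$ be a sum vanishing at $u^*$, with derivative $\Lambda$, and let $z$ be a unit vector. Since the $\pm e_i$ positively span $\mathbb R^m$, there are sums $\sigma_\pm$ with $\sigma_\pm(u^*)=\pm z$. For $\beta>0$, the sum
$$\frac1{2\beta}\big([\sigma_++\beta\sigma]+[\sigma_-+\beta\sigma]\big)$$
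vanishes at $u^*$. As $\beta\to\infty$, its derivative tends to $(I-zz^T)\Lambda$. So $\overline{\mathcal L}$ is invariant under left multiplication by orthogonal projections onto hyperplanes. Taking products, it is invariant under all projections $zz^T$.

As $m\ge2$, any two unit vectors $z,z'$ are joined by a chain of unit vectors with positive consecutive inner products. The product of the corresponding rank-one projections is a positive multiple of $z'z^T$. Every matrix is a nonnegative combination of such matrices. Hence $\overline{\mathcal L}$ is invariant under all left multiplications, and in particular is a subspace. A convex set that is dense in a finite-dimensional space is the whole space, so $\mathcal L=\overline{\mathcal L}$.

Now use the sums corresponding to the identities
$$e_i+(-e_i)=0,\qquad \sqrt2\,\frac{e_i+e_j}{\sqrt2}+(-e_i)+(-e_j)=0.$$
If all their derivatives annihilate $v\in\mathcal X$, then $v_k=Au_k^*$ for a single matrix $A$. Tangency gives $(u_k^*)^TAu_k^*=0$ for all $k$, so $A$ is skew-symmetric. The common kernel of these derivatives is therefore $\mathcal X_0$. Every linear map vanishing on $\mathcal X_0$ is a sum of left multiples of them, which proves the claim.

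Since $\mathcal X=\mathcal X_0+\{v:v_1=0\}$, there is a projection $P$ onto $\mathcal X_0$ with $(Pv)_1=v_1$. For $k\ge2$, choose a sum $\sigma_k$ that vanishes at $u^*$ and has derivative $v\mapsto(Pv)_k-v_k$. Put $\Phi_k=[u_k+\sigma_k]$. Then $\Phi(u^*)=u^*$, and the derivative of $\Phi$ there is $P$. Taylor's formula and equivariance give the estimate. ∎

*Proof of Theorem 7(2).* Choose a compact interval $J\subset(0,R)$ with an interior point $r_*$ and with $g'(J)\cap c(J)=\emptyset$.

Call a continuous map on a relatively open subset of $\bar B_R^n$ *realizable* if, on every compact subset, it is a uniform limit of maps induced by words. Copies are realizable. So are compositions and locally uniform limits of realizable maps.

Take $\tau=1$. By the Weierstrass theorem, polynomials positive on $[0,1]$ can simultaneously approximate $1$ on $e^{-c(J)}$ and $0$ on $e^{-g'(J)}$. Thus $q(E(p))$ can approximate $\Pi(p)$ uniformly for $|p|\in J$. Iterating (5) gives an Euler scheme, with arbitrarily small uniform error, for
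$$\dot p=\Pi(p)v,\qquad v=\sum_jb_jh(x_j).$$
It is therefore realizable to let the helpers copy a carrier with $|p|\in\operatorname{int}J$ and then move the team along this flow for a fixed time.

The flow preserves $|p|$, and the angle $\phi$ between $p$ and $v$ satisfies $\dot\phi=-(|v|/|p|)\sin\phi$. Letting the time tend to infinity shows that
$$p\longmapsto|p|\,v/|v|\tag{9}$$
is realizable wherever $v\ne0$ and $p$ is not a negative multiple of $v$.

Use agents $1,\dots,N$ to hold the directions $u_k=x_k/|x_k|$. Add two helpers, and one agent for each normalization occurring in $\Phi$. The total number is $n_1(m)$. Any further agents are left at rest for now.

Evaluate the normalizations in their recursive order. For each one, the assigned agent first copies the leader. It then applies (9) toward the agent whose reference direction is $e_2$ or $-e_2$. The sign is chosen so that this direction has nonnegative inner product with the value of the normalization at $u^*$. Finally it applies (9) with the coefficients of the sum being normalized. Near $\mathcal O$, neither application involves opposite directions. When all normalizations have been evaluated, agents $2,\dots,N$ copy the agents holding $\Phi_2,\dots,\Phi_N$.

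This defines a realizable map $G$ whenever $(x_1,\dots,x_N)$ is near $r_*\mathcal O$. Its first $N$ components depend only on $x_1,\dots,x_N$, and all have norm $|x_1|$. If the $N$ input norms are equal, the output directions are $\Phi(u)$.

By Lemma 16, choose a small $\rho>0$ such that $\Phi$ maps the closed $\rho$-neighborhood of $\mathcal O$ into its $\rho/4$-neighborhood. Let $K$ be the set of $x\in\bar B_R^n$ with
$$\operatorname{dist}(u,\mathcal O)\le\rho,\qquad \big||x_1|-r_*\big|\le\rho',\qquad \big||x_k|-r_*\big|\le2\rho'\quad(2\le k\le N).$$
For small $\rho'>0$ and $x\in K$, the output directions of $G(x)$ are within $\rho/2$ of $\mathcal O$, and the first $N$ output norms are within $\rho'$ of $r_*$.

Words fix the leader and preserve $\bar B_R^n$. Hence every word sufficiently close to $G$ on $K$ maps $K$ into itself. By appending very short phases, we may assume that the word contains every edge into every follower. Its repetition is then a leader signal.

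The compact set $K$ has nonempty interior and misses $\mathcal A$. Solutions starting in $K$ return to it after every period, and (3) keeps $D$ bounded away from zero in between. ∎
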